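# The Computational Price of Optimism in Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic algorithms for linear mixture MDPs attain $\sqrt T$ regret, and are commonly called efficient on the understanding that the integrals they require can be evaluated by sampling. We determine what regret is achievable once these samples are counted, in discounted MDPs with arbitrarily many states. Fix the discount factor $\gamma$ and the number of actions $A$, and let $\kappa=\log(1/\gamma)/\log A$. For mixtures of $d$ kernels that can be sampled, the optimal regret exponent of polynomial-time learners is $\max\{1/2,1-\kappa\}$. Thus the exponent $1/2$ is attainable in polynomial time if and only if $\gamma^2A\le1$, even though planning in a known model takes polynomial time for every fixed $\gamma$ and $A$. We also identify the full trade-off: with $d^{\lambda\log_AT}$ samples per round, the optimal exponent is $\max\{1/2,1-(1+\lambda)\kappa\}$. A single algorithm attains all of these rates. The lower bounds are unconditional for black-box samplers. Under cryptographic assumptions, the polynomial-time threshold persists when the code of the samplers is public.

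## 1 Introduction

Optimism in the face of uncertainty turns exploration into a planning problem in which the agent also chooses the model. The extended value iteration procedure of Jaksch et al. (2010) does this literally, by adding the plausible transition laws to the action set. In a tabular Markov decision process (MDP), the larger action set costs only a polynomial factor in running time.

Linear mixture MDPs carry this approach to large state spaces. Here the transition kernel is an unknown combination of $d$ known base kernels (Modi et al., 2020; Ayoub et al., 2020), and the statistical theory is essentially complete (Zhou, Gu and Szepesvári, 2021). For discounted problems, Zhou, He and Gu (2021) adapted extended value iteration. Moulin and Neu (2023) then used regularization to remove the requirement that the estimated model be a valid kernel.

All of these methods integrate value functions against the base kernels, and Monte Carlo sampling is the usual suggestion for doing so. However, each integrand is itself defined through integrals. Tabulating it takes time proportional to the number of states, while evaluating it on demand leads to a deep recursion. Moulin and Neu single out the reliance on integration as the main limitation of the model. Later work obtained efficient algorithms for the different class of linear MDPs (Moulin et al., 2025; Hong and Tewari, 2025). To our knowledge, the basic question for linear mixtures has remained open: can $\sqrt T$ regret be achieved in time polynomial in $d$ and $T$, given only samplers for the base kernels?

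An exponential dependence on the horizon is unavoidable even when the model is known (Kearns et al., 2002), so we fix $\gamma$ and $A$. Planning to accuracy $\varepsilon$ in a known model then takes $\mathrm{poly}(1/\varepsilon)$ time, whatever the number of states (Beck et al., 2023). Any further cost is the price of learning.

We answer the question for every $\gamma$ and $A$. With $\kappa=\log(1/\gamma)/\log A$, the optimal regret is as follows (Corollary 5.3 gives the precise statement).

| Sampler calls per round | Optimal exponent of $T$ |
|---|---|
| $\mathrm{poly}(d,T)$ | $\max\{1/2,\ 1-\kappa\}$ |
| $d^{\lambda\log_AT}$ | $\max\{1/2,\ 1-(1+\lambda)\kappa\}$ |
| unlimited | $1/2$ |

For example, with two actions and $\gamma=0.9$, the best polynomial-time learner has regret of about $T^{0.85}$. Quasi-polynomial time is necessary and sufficient for $\sqrt T$.

Our algorithm runs only $\ell$ steps of optimistic value iteration, which costs roughly $d^\ell$ samples. It uses the result to reshape the reward so that the remaining value function has range of order $\gamma^\ell$. A second learner, which uses no optimism, handles this remainder by randomizing among nearly greedy actions. The lower bound shows that no method can make substantially better use of $d^\ell$ samples.

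Section 2 defines the setting and Section 3 presents the algorithm. Section 4 analyzes it, Section 5 proves the matching lower bounds, and Section 6 discusses related work and limitations.

**Notation.** We write $\Pi_M$ for truncation to $[0,M]$, and $\|v\|_Z^2=\langle v,Zv\rangle$. The letter $C$ denotes a sufficiently large absolute constant. The notation $\widetilde O$ hides factors polynomial in $\log(dT)$ and in the parameters $H,A,B$ defined below. Throughout, $A,d\ge2$ and $T\ge8$.

## 2 Preliminaries

Consider an MDP with a finite but arbitrarily large state space $\mathcal X$, an action set $\mathcal A$ of size $A$, and a known reward $r:\mathcal X\times\mathcal A\to[0,1]$. It has transition kernel $P$, initial distribution $\nu_0$ and discount factor $\gamma\in(0,1)$. Set $H=1/(1-\gamma)$. The normalized return of a policy is
$$\rho(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{h\ge0}\gamma^hr(x_h,a_h),$$
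and $\rho^*$ is its maximum. Note that $\gamma A^\kappa=1$, so $\kappa\ge1/2$ exactly when $\gamma^2A\le1$.

**Assumption 2.1 (Linear mixture with samplers).** We have $P(x'|x,a)=\sum_{i=1}^d\theta^*_i\psi_i(x,a,x')$ for an unknown $\theta^*$ in $\Theta=\{\theta:\|\theta\|_1\le B\}$, where $B\ge1$. A *sampler call* on $(i,x,a)$ returns an independent pair $(x',w)\in\mathcal X\times[-1,1]$ such that, for every function $f$,
$$\mathbb E[wf(x')]=\sum_y\psi_i(x,a,y)f(y).$$

The main example is a *proper mixture*, where each $\psi_i$ is a probability kernel, $w=1$, and $\theta^*$ is a probability vector. Our lower bounds use only proper mixtures, for which $B=1$. Our upper bound allows signed features. The normalization of Moulin and Neu with constant $B_0$ implies ours, after rescaling, with $B=2B_0^2\sqrt d$.

We write $\varphi_f(x,a)=\sum_y\psi(x,a,y)f(y)\in\mathbb R^d$. Then $Pf=\langle\theta^*,\varphi_f\rangle$ and $\|\varphi_f(x,a)\|_\infty\le\|f\|_\infty$.

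The learner interacts with the MDP for $T$ rounds and may reset to $\nu_0$ after any round. Following each reset it commits to a policy. A policy is a randomized program that maps the history of the current episode to an action, and it may call the samplers. If $\pi_t$ is the policy in force in round $t$, the regret is
$$\mathfrak R_T=\mathbb E\sum_{t=1}^T\big(\rho^*-\rho(\pi_t)\big).$$
This is the criterion of Moulin and Neu, except that policies need not be stationary.

A learner has *budget $M$* if it makes at most $M$ sampler calls per round, including those made by its policy. Its policies must also make at most $M$ calls per action on every history.

## 3 Algorithm

The algorithm, which we call Shaped-UCB, takes an integer depth $\ell\ge0$ with $\gamma^\ell\ge1/T$. It uses the parameters
$$\sigma=\gamma^\ell,\qquad L=\Big\lceil\frac{\log T}{\log(1/\gamma)}\Big\rceil,\qquad s=\min\{\kappa,\tfrac12\},\qquad\iota=\log(dABHT),$$
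$$\beta=CBH\sqrt{d\iota},\qquad\zeta=CB^2d\iota,\qquad\xi=\sigma(10\,dABHT)^{-4}.$$
Every episode lasts $L$ rounds, and $\gamma^L\le1/T$.

The functions below are defined exactly but are never tabulated. When the algorithm needs one of their values, it computes an *estimate*: a number in $[-H,H]$, produced with fresh randomness, that is within $\xi$ of the value with probability at least $1-\xi$. We call an estimate *accurate* when it is within $\xi$. Vectors are estimated coordinatewise. Section 4.3 explains how estimates are computed.

**Optimistic shaping.** Given a nonempty confidence set $\mathcal C\subseteq\Theta$, put $U_0=0$ and $Z_0=0$, and define
$$U_{i+1}(x)=\max_a\big\{r(x,a)+\gamma Z_i(x,a)\big\},\qquad Z_{i+1}=Z_i+\Pi_{\gamma^i}\Big[\max_{\theta\in\mathcal C}\langle\theta,\varphi_{U_{i+1}}\rangle-Z_i\Big].\tag{1}$$
Truncating the increments forces them to decay even when $\mathcal C$ contains invalid kernels. Hong and Tewari (2025) use a related clipping of successive iterates. In the spirit of Ng et al. (1999), we define the shaped reward
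$$g(x,a)=r(x,a)+\gamma Z_\ell(x,a)-U_\ell(x).\tag{2}$$
For $\ell=0$ this is simply $r$.

**The inner learner.** A *plan* is a tuple $(\theta_0,\dots,\theta_{L-1})\in\Theta^L$. It defines $W_L=0$ and, for $h<L$,
$$Q_h=g+\gamma\,\Pi_{\sigma H}\langle\theta_h,\varphi_{W_{h+1}}\rangle,\qquad W_h(x)=\max_aQ_h(x,a),\qquad\Delta_h(x,a)=W_h(x)-Q_h(x,a).\tag{3}$$

The *exploration policy* of a plan at scale $\varepsilon$ works as follows. At the start of an episode it draws an integer $I\ge0$ with $\mathbb P(I\ge i)=2^{-i}$ and sets $\tau=2^I\varepsilon$. At step $h$ it estimates $Q_h(x_h,\cdot)$ and forms the gaps $\widetilde\Delta_h$ of these estimates. It then plays uniformly among the actions with $\gamma^h\widetilde\Delta_h\le2\tau$. This set contains the estimated greedy action, so it is nonempty.

The inner learner starts from plan $0$, whose entries are all zero, and uses the scales
$$\varepsilon_m=8\alpha_m,\qquad\alpha_m=\sigma HL\,(2A\zeta\,2^{-m})^s.$$
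In phase $m=1,2,\dots$, it runs the exploration policy of plan $m-1$ at scale $\varepsilon_{m-1}$ for $L$ batches of $2^m$ episodes each. It then computes plan $m$ backward. For $h=L-1,\dots,0$, it chooses $\theta_h\in\Theta$ to minimize
$$\sum\big(\langle\theta,\varphi_{W_{h+1}}(x_h,a_h)\rangle-W_{h+1}(x_{h+1})\big)^2.\tag{4}$$
The sum runs over the episodes of batch $h$, with features and targets replaced by their estimates.

**Algorithm 1: Shaped-UCB.** Initialize $\Lambda=\mathrm{Id}$ and $v=0$. Each *epoch* proceeds as follows.

1. Set $\bar\Lambda=\Lambda$, $\widehat\theta=\Lambda^{-1}v$ and $\mathcal C=\{\theta\in\Theta:\|\theta-\widehat\theta\|_{\bar\Lambda}\le\beta\}$. If this set is empty, use $\mathcal C=\{0\}$. Define $g$ by (1) and (2), and start a new copy of the inner learner.
2. Play one episode with the policy of the inner learner, and then reset. In each round $t$:
   - Before observing $x_{t+1}$, estimate $\varphi_{U_i}(x_t,a_t)$ for $i=0,\dots,\ell$. Let $\widetilde\varphi_t$ be the estimate of largest $\bar\Lambda^{-1}$-norm, and let $i_t$ be its index.
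   - Let $\widetilde y_t$ be an estimate of $U_{i_t}(x_{t+1})$. Add $\widetilde\varphi_t\widetilde\varphi_t^{\top}$ to $\Lambda$ and $\widetilde\varphi_t\widetilde y_t$ to $v$.
3. If $\det\Lambda>2\det\bar\Lambda$, begin a new epoch. Otherwise return to step 2.

We call an epoch *valid* if $\|\theta^*-\widehat\theta\|_{\bar\Lambda}\le\beta$.

## 4 Main Result & Analysis

**Theorem 4.1.** Suppose Assumption 2.1 holds, and let $\ell\ge0$ be an integer with $\gamma^\ell\ge1/T$. Then Shaped-UCB satisfies
$$\mathfrak R_T=\widetilde O\big(d\sqrt T+d\,\gamma^\ell\,T^{1-\kappa}\big)$$
and has budget $\big(d\log^2(dT)\big)^\ell(dT)^c$, where $c=O(H\log(ABH))$.

The running time obeys a bound of the same form if each $d$-dimensional convex program is charged polynomial time. For $\ell=0$, the only such programs are the least-squares problems (4), and the proof tolerates inverse-polynomial error in their solution.

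We may assume $L\le T$, since otherwise the regret bound is trivial. For the analysis we complete the last episode, so there are at most $2T$ rounds and at most $T$ episodes.

For a function $f$ of states and actions, write $J_f(\pi)=\mathbb E_\pi\sum_{h<L}\gamma^hf(x_h,a_h)$. Within an epoch, write
$$G(\pi)=\max_{\pi'}J_g(\pi')-J_g(\pi).$$
All expectations $\mathbb E_\pi$ refer to the true dynamics.

### 4.1 Optimistic Shaping

**Lemma 4.2.** In every epoch, $U_i$ and $Z_i$ take values in $[0,H]$. Moreover, $|g|\le H$ and $0\le\max_ag(x,a)\le\sigma$. In a valid epoch, the bonus $b=Z_\ell-PU_\ell$ satisfies
$$0\le b\le\omega:=2\beta\max_{i\le\ell}\|\varphi_{U_i}\|_{\bar\Lambda^{-1}},$$
and every policy $\pi$ satisfies
$$\rho^*-\rho(\pi)\le G(\pi)+J_b(\pi)+2H/T.\tag{5}$$

*Proof.* By construction, $0\le Z_{i+1}-Z_i\le\gamma^i$. Together with $U_1\in[0,1]$, this gives $0\le U_{i+1}-U_i\le\gamma^i$ for all $i$. The first claims follow, because $\max_ag=U_{\ell+1}-U_\ell$.

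Suppose the epoch is valid. Then $u_i=\max_{\theta\in\mathcal C}\langle\theta,\varphi_{U_i}\rangle$ lies in $[PU_i,PU_i+\omega]$ for $i\le\ell$. We show by induction that $Z_i$ lies in the same interval, the case $i=0$ being clear. The function $Z_{i+1}$ is the median of $Z_i$, $u_{i+1}$ and $Z_i+\gamma^i$. Since $PU_i\le PU_{i+1}\le PU_i+\gamma^i$, we obtain
$$PU_{i+1}\le\min\{u_{i+1},Z_i+\gamma^i\}\le Z_{i+1}\le\max\{u_{i+1},Z_i\}\le PU_{i+1}+\omega.$$

Finally, $g=r+\gamma b+\gamma PU_\ell-U_\ell$, so telescoping gives
$$J_r(\pi)=J_g(\pi)-\gamma J_b(\pi)+\mathbb E\,U_\ell(x_0)-\gamma^L\mathbb E_\pi U_\ell(x_L).$$
Both $\gamma^L\mathbb E_\pi U_\ell(x_L)$ and $H\rho(\pi)-J_r(\pi)$ lie in $[0,H/T]$. Apply the identity to $\pi$ and to an optimal policy, and use $b\ge0$. This bounds $H(\rho^*-\rho(\pi))$ by the right side of (5). ∎

### 4.2 Exploration without Optimism

Fix an epoch. By Lemma 4.2 and backward induction, every plan has $0\le W_h\le\sigma H$ and $0\le\Delta_h\le2H$. For a plan, define
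$$D=\sum_{h<L}\gamma^h\Delta_h(x_h,a_h),\qquad\widehat G(\pi)=\mathbb E_\pi D.$$
The next lemma shows that the exploration policy has small gaps and covers every other policy with small gaps.

**Lemma 4.3.** Let $\pi^\circ$ be the exploration policy of a plan at a scale $\varepsilon\ge\sigma HL/T$. Then $\widehat G(\pi^\circ)=O(L\iota\varepsilon)$. Moreover, for every policy $\pi$, step $h<L$ and function $f$,
$$\mathbb E_\pi|f(x_h,a_h)|\le\sqrt{2A^{h+1}\big(1+2\widehat G(\pi)/\varepsilon\big)\,\mathbb E_{\pi^\circ}f(x_h,a_h)^2}.$$

*Proof.* When the $A$ estimates at a step are accurate, the estimated gaps are off by at most $2\xi\le\tau$. In that case every action with $\gamma^h\Delta_h\le\tau$ is eligible, and every eligible action has $\gamma^h\Delta_h\le3\tau$. Hence
$$\widehat G(\pi^\circ)\le L\sum_{i\ge0}2^{-i-1}\min\{3\cdot2^i\varepsilon,\,2H\}+2HL\cdot LA\xi=O(L\iota\varepsilon),$$
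where we used $H/\varepsilon\le T^2$.

For the second claim, fix a prefix $(x_0,a_0,\dots,x_h,a_h)$ and let $D_h\le D$ be its partial sum of discounted gaps. The event $\tau\ge D_h$ has probability at least $(1+2D_h/\varepsilon)^{-1}$. Given any such $\tau$, the product of the probabilities with which $\pi^\circ$ chooses these actions is at least
$$\big((1-A\xi)/A\big)^{h+1}\ge A^{-h-1}/2.$$
The transition factors are the same for all policies. So the likelihood ratio $\mathcal L$ of the prefix under $\pi$ and $\pi^\circ$ is at most $2A^{h+1}(1+2D_h/\varepsilon)$. The claim follows from the Cauchy–Schwarz inequality, because $\mathbb E_\pi|f|=\mathbb E_{\pi^\circ}[\mathcal L|f|]$ and $\mathbb E_{\pi^\circ}\mathcal L^2=\mathbb E_\pi\mathcal L$. ∎

We now show that $G$ and $\widehat G$ stay comparable. The two-sided induction comes from the contextual bandit analyses of Agarwal et al. (2014) and Simchi-Levi and Xu (2022).

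**Lemma 4.4.** Condition on the history before an epoch. With probability $1-O(T^{-2})$, the policy $\pi$ used in the $k$-th episode of the epoch satisfies $G(\pi)=\widetilde O\big(\sigma(d/k)^s\big)$, simultaneously for all $k$.

*Proof.* Ending the epoch only stops the inner learner, so it suffices to analyze an uninterrupted run of $T$ episodes. All scales used in such a run are at least $\sigma HL/T$. For plan $m$, write $\widehat G_m$ for $\widehat G$ and define
$$e_h=PW_{h+1}-\Pi_{\sigma H}\langle\theta_h,\varphi_{W_{h+1}}\rangle,\qquad\mathcal E_m(\pi)=\mathbb E_\pi\sum_{h<L}\gamma^h|e_h(x_h,a_h)|.$$
Note that $|e_h|\le\sigma H$.

By (3), $g=W_h-\Delta_h-\gamma PW_{h+1}+\gamma e_h$. Telescoping gives
$$\big|J_g(\pi)-\mathbb E\,W_0(x_0)+\widehat G_m(\pi)\big|\le\mathcal E_m(\pi).$$
Let $\pi_g$ maximize $J_g$, and let $\widehat\pi$ be greedy for the plan, so that $\widehat G_m(\widehat\pi)=0$. Then
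$$G(\pi)\le\widehat G_m(\pi)+\mathcal E_m(\pi)+\mathcal E_m(\pi_g),\qquad\widehat G_m(\pi)\le G(\pi)+\mathcal E_m(\pi)+\mathcal E_m(\widehat\pi).\tag{6}$$

*Regression error.* Given the earlier phases, the episodes of phase $m$ are independent runs of one policy $\pi^\circ$. The function $W_{h+1}$ is independent of batch $h$, and truncation cannot increase the prediction error. Apply Lemma B.1 with $R=\sigma H$ and $\delta=T^{-3}$, and take a union bound over the regressions and the estimates they use. With probability $1-O(T^{-2})$, every completed phase satisfies
$$\mathbb E_{\pi^\circ}e_h(x_h,a_h)^2\le(\sigma H)^2\zeta\,2^{-m}\qquad\text{for all }h.$$
On this event, Lemma 4.3 gives
$$\mathcal E_m(\pi)\le\sigma H\sqrt{1+2\widehat G_{m-1}(\pi)/\varepsilon_{m-1}}\ \sum_{h<L}\gamma^h\min\Big\{1,\sqrt{2A^{h+1}\zeta2^{-m}}\Big\}.$$
The choice of $s$ ensures that $\min\{1,\sqrt y\}\le y^s$ and $\gamma A^s\le1$. Each summand is therefore at most $(2A\zeta2^{-m})^s$, and
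$$\mathcal E_m(\pi)\le\alpha_m\sqrt{1+2\widehat G_{m-1}(\pi)/\varepsilon_{m-1}}.\tag{7}$$

*Induction.* We claim that for all $m$ and $\pi$,
$$G(\pi)\le2\widehat G_m(\pi)+\varepsilon_m,\qquad\widehat G_m(\pi)\le2G(\pi)+\varepsilon_m.\tag{8}$$
For $m=0$ this follows from (6), because $\mathcal E_0\le\sigma HL\le\alpha_0$. If it holds for $m-1$, then (7) and $\sqrt{3+4y}\le2+y$ give
$$\mathcal E_m(\pi)\le\alpha_m\sqrt{3+4G(\pi)/\varepsilon_{m-1}}\le2\alpha_m+G(\pi)/8.$$
The first inequality in (6) now yields
$$G(\pi)\le\tfrac87\big(\widehat G_m(\pi)+4\alpha_m\big)\le2\widehat G_m(\pi)+5\alpha_m.$$
In particular, $G(\widehat\pi)\le5\alpha_m$. The second inequality in (6) then yields $\widehat G_m(\pi)\le\frac98G(\pi)+5\alpha_m$. This proves (8).

By (8) and Lemma 4.3, the policy used in phase $m$ has $G=O(L\iota\varepsilon_{m-1})$. The $k$-th episode belongs to a phase with $L2^{m+1}\ge k$, which completes the proof. ∎

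### 4.3 Evaluating the Integrals

Plain nested sampling to depth $L$ would cost $T^{\Theta(\log T)}$ calls. We avoid this with multilevel Monte Carlo (Giles, 2008). The following variant of the scheme of Beck et al. (2023) is proved in Appendix A.1.

**Lemma 4.5.** Let $m\ge2$ and $q=1+\lceil\log m\rceil$. Let $f_0=0$ and $f_i(x)=F_i(x,y_i(x))$ for $i=1,\dots,n$. Assume the following.

- Each $F_i(x,\cdot):\mathbb R^m\to[-H,H]$ is $B$-Lipschitz in the maximum norm.
- Each coordinate of $y_i(x)$ equals $\mathbb E[wf_j(x')]$ for some $j<i$, where $(x',w)$ can be sampled and $|w|\le1$.
- For a given $\eta\in(0,H]$, each $F_i$ can be evaluated with $L^q$-error at most $\eta(4B)^{-n}/8$.

Then $f_n(x)$ can be approximated with $L^q$-error $\eta$ using at most $(CB^4mq)^n(2H/\eta)^4$ samples and evaluations.

We apply the lemma twice.

First, (1) expresses $U_i(x)$ and $Z_\ell(x,a)$ through at most $m=dA(\ell+1)$ coordinates of the vectors $\varphi_{U_j}(x,\cdot)$ for earlier functions $U_j$. Maxima and medians preserve Lipschitz constants, so these expressions are $B$-Lipschitz. They can be evaluated exactly. The lemma therefore approximates $U_i$, $g$ and the coordinates of $\varphi_{U_i}$ with $n\le\ell+1$.

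Second, a single call samples the signed kernel $B^{-1}\sum_i\theta_i\psi_i$ for any $\theta\in\Theta$. To do so, choose $i$ with probability $|\theta_i|/B$ and multiply the weight by the sign of $\theta_i$. With the remaining probability, return weight zero. Thus (3) expresses $W_h(x)$ through only $m=A$ integrals, and the values of $g$ that it needs come from the first application. This approximates $W_h$, $Q_h$ and the coordinates of $\varphi_{W_h}$ with $n\le L+1$. The branching factor of this deep recursion does not depend on $d$.

Taking $\eta=\xi^2$ yields an estimate, by Markov's inequality. Since $\ell\le L\le1+H\log T$, one estimate costs at most
$$\big(d\log^2(dT)\big)^{\ell}\,(dT)^{O(H\log(ABH))}$$
calls. A round uses $O(dT+A)$ estimates, which proves the budget claimed in Theorem 4.1.

### 4.4 Putting Everything Together

With probability at least $1-1/T$, all the estimates listed in step 2 of Algorithm 1 are accurate. On this event, $\widetilde y_t-\langle\widetilde\varphi_t,\theta^*\rangle$ is within $(B+1)\xi$ of
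$$U_{i_t}(x_{t+1})-PU_{i_t}(x_t,a_t).$$
These terms are martingale differences bounded by $H$, because $i_t$ and $\widetilde\varphi_t$ are chosen before the transition. We also always have $\log\det\Lambda\le d\log(1+2TH^2)$.

Lemma B.2 now shows that, except with probability $2/T$, at all times
$$\|\Lambda^{-1}v-\theta^*\|_\Lambda\le H\sqrt{\log\det\Lambda+2\log T}+(B+1)\xi\sqrt{2T}+B\le\beta.$$
The three terms account for noise, estimation error and regularization. So, with probability $1-O(1/T)$, these estimates are accurate, every epoch is valid, and the conclusion of Lemma 4.4 holds in every epoch. The complementary event contributes $\widetilde O(1)$ to each expectation below.

Write $b^+=\max\{b,0\}\le H$. Summing (5) over episodes gives
$$\mathfrak R_T\le L\,\mathbb E\Big[\sum_{\text{episodes }k}G(\pi_k)+\sum_tb^+(x_t,a_t)\Big]+\widetilde O(1).$$

The determinant rule allows $E=O(d\iota)$ epochs. If epoch $e$ has $K_e$ episodes, Lemma 4.4 and concavity give
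$$\sum_kG(\pi_k)=\widetilde O\Big(\sigma d^s\sum_eK_e^{1-s}\Big)=\widetilde O\big(\sigma d^sE^sT^{1-s}\big)=\widetilde O\big(d\sqrt T+d\gamma^\ell T^{1-\kappa}\big).$$

It remains to bound the bonuses. The last episodes of the epochs contribute at most $ELH$ in total. In any other round, let $\Lambda_t$ be the matrix after the update. Since $\Lambda_t\succeq\bar\Lambda$ and $\det\Lambda_t\le2\det\bar\Lambda$, we have $\Lambda_t\preceq2\bar\Lambda$. Lemma 4.2 and the choice of $i_t$ then give
$$b(x_t,a_t)\le2\beta\big(\sqrt2\,\|\widetilde\varphi_t\|_{\Lambda_t^{-1}}+\sqrt d\,\xi\big).$$
Finally,
$$\sum_t\|\widetilde\varphi_t\|^2_{\Lambda_t^{-1}}=\sum_t\Big(1-\frac{\det\Lambda_{t-1}}{\det\Lambda_t}\Big)\le\log\det\Lambda=O(d\iota).$$
By Cauchy–Schwarz, the bonuses sum to $\widetilde O(d\sqrt T)$. This proves Theorem 4.1. ∎

## 5 Lower Bounds

### 5.1 Black-Box Samplers

**Theorem 5.1.** Let $\ell\ge1$ and $d\ge\ell^2$. For every learner with budget $M\le(d/\ell^2)^\ell$, there is a proper mixture of $d$ kernels on which
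$$\mathfrak R_T\ge\max\Big\{\frac{\gamma}{16}\sqrt T,\ \frac18\gamma^{\ell+5}\,T^{1-\kappa}\Big\}.$$

The hard instance is a tree with a corridor behind each leaf. One corridor leads to a reward, provided that it is traversed using the right base kernels. The real environment uses those kernels automatically, whereas a simulation has to guess them. The learner must therefore either try the leaves in the real environment or search through sequences of kernels.

*Proof.* The first term is the usual statistical bound, proved in Appendix A.2. For the second, let $j=\lceil\log_A(8T)\rceil\le T$. Independently and uniformly, draw a leaf $u^*\in\mathcal A^j$ and a set $S\subseteq\{1,\dots,d\}$ of size $\ell^2$. Let $\theta^*$ be uniform on $S$.

*The instance.* The states include the action sequences of length at most $j$, an absorbing goal and an absorbing sink. Episodes start at the empty sequence. The reward is one at the goal and zero elsewhere.

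For each leaf $u$ and each index sequence $i_1,\dots,i_h$ with $1\le h\le\ell$, there are also $N$ copies of a *corridor state* $(u,i_1,\dots,i_h)$. Kernel $i$ acts as follows.

- At a sequence of length less than $j$, it appends the action taken.
- At a leaf $u$ (the case $h=0$), or at a copy of $(u,i_1,\dots,i_h)$ with $h<\ell$, it moves to a uniformly random copy of $(u,i_1,\dots,i_h,i)$.
- At a copy of $(u,i_1,\dots,i_\ell)$, it moves to the goal if $u=u^*$ and $i_1,\dots,i_\ell$ are distinct elements of $S$. Otherwise it moves to the sink.

As in the generic group model (Shoup, 1997), the copies receive random names. They are named by a uniformly random injection into a set $N$ times larger than the set of all copies. Unused names are states that move to the sink. All other states have fixed, public names.

Let $p$ be the probability that $\ell$ independent draws from $S$ are distinct. Then $p\ge1/2$, and
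$$\rho^*-\rho(\pi)=p\,\gamma^{j+\ell+1}\,\mathbb P(\pi\text{ does not reach }u^*).\tag{9}$$

Fix $t\le T$. Consider the experiment that runs the learner until $\pi_t$ is determined, and then performs a separate test run of $\pi_t$ for $j$ steps. It involves at most $(T+j)M$ sampler calls, and at most $n=(T+j)(M+1)$ calls and transitions in all. We show that the test run reaches $u^*$ with probability at most $3/4$.

*Replacing the names.* Take $N=16n^2$ and reveal the injection only as it is needed. The probability that some copy is drawn twice is at most $n^2/N$. The probability that the learner submits a used name that it was never given is at most $2n/N$.

Except with probability $1/4$, the experiment therefore agrees with an idealized one. In the idealized experiment, each move into a corridor state returns a fresh random name, and any name that was never returned acts as unused.

*Removing the goal.* Define a null experiment by modifying the idealized one so that every corridor ends in the sink. In the null experiment, the indices drawn by the real environment affect nothing that the learner sees. Its view is thus independent of $(u^*,S)$.

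The idealized and null experiments agree until one of two events occurs:

1. A real episode or the test run reaches $u^*$.
2. A chain consisting only of sampler calls produces $(u^*,i_1,\dots,i_\ell)$ with distinct indices in $S$.

Indeed, before the first event, every state behind $u^*$ has been produced by sampler calls alone.

In the null experiment, the first event has probability at most $(T+1)A^{-j}$. Each call completes at most one chain, whose leaf and indices are determined by the learner's view. The second event therefore has probability at most
$$(T+j)\,M\,A^{-j}(\ell^2/d)^\ell\le2TA^{-j}.$$
Since $A^j\ge8T$, the two probabilities sum to at most $1/2$. Adding the coupling error gives the claimed bound of $3/4$.

By (9), the expected suboptimality of $\pi_t$ is at least $\gamma^{j+\ell+1}/8$. Also $\gamma^j\ge\gamma(8T)^{-\kappa}\ge\gamma^4T^{-\kappa}$. Summing over $t$ and fixing an instance that attains the average proves the theorem. ∎

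The proof bounds each $\pi_t$ separately. It therefore also applies to learners that change their policy in every round, and to learners that explore freely and only output a final policy with the same budget.

### 5.2 Samplers with Public Code

One may ask whether it helps to read the programs that implement the samplers. We use three cryptographic tools to show that it does not improve the polynomial-time exponent. For the first two, indistinguishability is against polynomial-size circuits, and negligible correctness error is allowed.

- *Lossy encryption.* This is public-key encryption with a second, "lossy" type of public key that is indistinguishable from an ordinary one. Under a lossy key, the encryptions of any two messages are statistically close. It exists under the learning with errors (LWE) assumption (Peikert et al., 2008).
- *Lockable obfuscation.* A program $\mathrm{Obf}(f,y)$ accepts $z$ exactly when $f(z)=y$. For every circuit $f$ and a uniformly random lock $y$, this program is indistinguishable from a simulation that depends only on the size of $f$. It also exists under LWE (Goyal et al., 2017; Wichs and Zirdelis, 2017).
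- *A subexponentially secure pseudorandom generator.* On seeds of length $n$, no circuit of size $2^{n^{2/3}}$ distinguishes its output from uniform with advantage $2^{-n^{2/3}}$.

**Theorem 5.2.** Suppose these tools exist, and fix $\gamma$ and $A$. There is a family of proper mixtures with $d=T^{o(1)}$, whose samplers are circuits of size $\mathrm{poly}(T)$, with the following property. Any learner that receives the circuits and runs, together with its policies, in time $\mathrm{poly}(T)$ per round has worst-case regret at least $T^{1-\kappa-o(1)}$ on the family.

The proof is in Appendix A.3.

### 5.3 The Optimal Exponents

**Corollary 5.3.** Fix $\gamma$, $A$ and $B$, and let $a_0=\max\{1/2,1-\kappa\}$.

(a) Regret $\widetilde O(dT^{a_0})$ is attainable with budget $\mathrm{poly}(d,T)$. No learner with such a budget guarantees regret $\mathrm{poly}(d)\,T^a$ for any $a<a_0$.

(b) Let $\lambda>0$, and let $d$ grow with $T$ so that $\log\log T=o(\log d)$ and $\log d=o(\log T)$. Among learners with budget $d^{\lambda\log_AT}$, the minimax regret is
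$$T^{\max\{1/2,\ 1-(1+\lambda)\kappa\}+o(1)}.$$

*Proof.* The upper bound in (a) is Theorem 4.1 with $\ell=0$. For the lower bound, suppose a learner has budget $O((dT)^c)$ and regret $O(d^cT^a)$. Fix $\eta>0$, set $d=\lceil T^\eta\rceil$, and choose a constant $\ell>c(1+1/\eta)$. Theorem 5.1 applies for large $T$ and gives $a+c\eta\ge a_0$. Now let $\eta\to0$.

In (b), the budgets of both Theorems 4.1 and 5.1 equal $d^{(1+o(1))\ell}$ when $\ell=\Theta(\log T)$. Apply the two theorems with $\ell$ equal to $(\lambda-\eta)\log_AT$ and $(\lambda+\eta)\log_AT$, respectively, rounded to integers. For the upper bound we may assume $\lambda\le1/(2\kappa)$, which ensures $\gamma^\ell\ge1/T$. Since $\gamma^{\lambda\log_AT}=T^{-\lambda\kappa}$ and $d=T^{o(1)}$, letting $\eta\to0$ proves the claim. ∎

## 6 Discussion

### 6.1 Results and Comparisons

Earlier regret bounds for linear mixtures take the integrals as given, and our results are consistent with them. Theorem 5.1 shows that when $\gamma^2A>1$, none of these methods has a sampling-based polynomial-time implementation that retains its $\sqrt T$ guarantee on all large state spaces. Theorem 4.1 with $\gamma^\ell\approx T^{-1/2}$ achieves that rate in quasi-polynomial time, even for signed features with $B=\mathrm{poly}(d)$. When $\gamma^2A\le1$, taking $\ell=0$ shows that optimism is not needed at all.

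The exponent $\min\{1/2,\kappa\}$ and the threshold $\gamma^2A=1$ also appear in the work of Bubeck and Munos (2010). There they describe the simple regret of choosing an open-loop action sequence in an unstructured environment, and our tree is of the same kind as theirs. In our setting the policies are closed-loop, the model is parametric, and the obstacle is computational. The match suggests an interpretation: in polynomial time, the linear structure lets a learner generalize across states, but in the worst case not across long action sequences.

Other computational barriers in reinforcement learning arise differently. With linear optimal value functions, the problem is hard even with a simulator of the true MDP (Kane et al., 2022, 2023). For our instances, such a simulator would give a polynomial-time planner by Lemma 4.5. Golowich et al. (2024) separate exploration from regression in block MDPs under a cryptographic assumption. Foster et al. (2025) count sampling-oracle calls for exploration with language models. We are not aware of an earlier result that determines the trade-off between computation and regret for linear mixture MDPs.

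### 6.2 Limitations and Future Directions

The degree of our polynomial running time grows with $H\log(ABH)$, so the algorithm settles a question of complexity and is not a practical proposal. The polynomial-time claims also treat $B$ as a constant, as it is for proper mixtures. We have not optimized the dependence of the regret on $d$, $H$, $A$ or $B$.

The upper bound uses policies that depend on the time since the last reset, and it uses the freedom to choose when to reset. The optimal exponents may differ if policies must be stationary or if resets are imposed at geometric times.

Finally, the lower bounds rely on the learner being unable to evaluate transition probabilities. They do not cover models with computable densities. Identifying the weakest access to the base kernels that restores $\sqrt T$ regret in polynomial time is a natural next step.

## References

- Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
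- Agarwal, A., Hsu, D., Kale, S., Langford, J., Li, L., Schapire, R. Taming the monster: A fast and simple algorithm for contextual bandits. ICML, 2014.
- Ayoub, A., Jia, Z., Szepesvári, C., Wang, M., Yang, L. Model-based reinforcement learning with value-targeted regression. ICML, 2020.
- Beck, C., Jentzen, A., Kleinberg, K., Kruse, T. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. Preprint, 2023.
- Bubeck, S., Munos, R. Open loop optimistic planning. COLT, 2010.
- Foster, D., Mhammedi, Z., Rohatgi, D. Is a good foundation necessary for efficient reinforcement learning? arXiv:2503.07453, 2025.
- Giles, M. Multilevel Monte Carlo path simulation. Operations Research, 2008.
- Golowich, N., Moitra, A., Rohatgi, D. Exploration is harder than prediction. FOCS, 2024.
- Goyal, R., Koppula, V., Waters, B. Lockable obfuscation. FOCS, 2017.
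- Hong, K., Tewari, A. A computationally efficient algorithm for infinite-horizon average-reward linear MDPs. ICML, 2025.
- Jaksch, T., Ortner, R., Auer, P. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.
- Kane, D., Liu, S., Lovett, S., Mahajan, G. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.
- Kane, D., Liu, S., Lovett, S., Mahajan, G., Szepesvári, C., Weisz, G. Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940, 2023.
- Kearns, M., Mansour, Y., Ng, A. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning, 2002.
- Modi, A., Jiang, N., Tewari, A., Singh, S. Sample complexity of reinforcement learning using linearly combined model ensembles. AISTATS, 2020.
- Moulin, A., Neu, G. Optimistic planning by regularized dynamic programming. ICML, 2023.
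- Moulin, A., Neu, G., Viano, L. Optimistically optimistic exploration for provably efficient infinite-horizon reinforcement and imitation learning. COLT, 2025.
- Ng, A., Harada, D., Russell, S. Policy invariance under reward transformations. ICML, 1999.
- Peikert, C., Vaikuntanathan, V., Waters, B. A framework for efficient and composable oblivious transfer. CRYPTO, 2008.
- Rio, E. Moment inequalities for sums of dependent random variables under projective conditions. Journal of Theoretical Probability, 2009.
- Shoup, V. Lower bounds for discrete logarithms and related problems. EUROCRYPT, 1997.
- Simchi-Levi, D., Xu, Y. Bypassing the monster. Mathematics of Operations Research, 2022.
- Wichs, D., Zirdelis, G. Obfuscating compute-and-compare programs under LWE. FOCS, 2017.
- Zhou, D., Gu, Q., Szepesvári, C. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.
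- Zhou, D., He, J., Gu, Q. Provably efficient reinforcement learning for discounted MDPs with feature mapping. ICML, 2021.

## A Omitted Proofs

### A.1 Proof of Lemma 4.5

Rescale so that $H=1$. Put $k_0=1+\lceil\log_2B\rceil$, $N=2200q$ and $p_0=\lceil\log_2(1/\eta)\rceil$. We construct random approximations $\widehat f_{i,p}(x)$ with $L^q$-error at most $2^{-p}$ at every $x$, by induction on $i$. If $i=0$ or $p=0$, we return zero.

Otherwise put $p'=p+k_0$ and $N_k=N8^{p'-k}$. Consider a coordinate $\mathbb E[wf_j(x')]$ of $y_i(x)$. For each $k=1,\dots,p'$, average $N_k$ independent copies of
$$w\big(\widehat f_{j,k}(x')-\widehat f_{j,k-1}(x')\big),$$
and add up these averages. Doing this for every coordinate gives a vector $\widehat y$. We return the evaluation of $F_i(x,\widehat y)$.

*Error.* The expectations telescope, so each coordinate of $\widehat y$ has bias at most $2^{-p'}$. A copy at level $k$ has $L^q$-norm at most $3\cdot2^{-k}$, and at most $6\cdot2^{-k}$ after centering. By Lemma B.3, each centered coordinate has squared $L^q$-norm at most
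$$q\sum_{k=1}^{p'}\frac{36\cdot4^{-k}}{N_k}\le\frac{72q}{N}\,4^{-p'}.$$
Taking a maximum over the $m$ coordinates costs a factor $m^{1/q}\le e$. Since $e\sqrt{72/2200}\le1/2$, the variable $\|\widehat y-y_i(x)\|_\infty$ has $L^q$-norm at most $\frac32 2^{-p'}$.

The Lipschitz property turns this into an error of at most $\frac34 2^{-p}$. Starting from $\widehat f_{n,p_0}$, the recursion only uses $p\le p_0+nk_0$. So the evaluation of $F_i$ adds an error of at most $\eta(4B)^{-n}/8\le\frac14 2^{-p}$, which completes the induction.

*Cost.* Let $K=7mN16^{k_0}\le CB^4mq$. By induction, $\widehat f_{i,p}$ costs at most
$$1+m\sum_{k=1}^{p'}N8^{p'-k}\big(1+2K^{i-1}16^k\big)\le1+6mNK^{i-1}16^{p'}\le K^i16^p.$$
Taking $i=n$ and $p=p_0$ proves the lemma. ∎

### A.2 The Statistical Term in Theorem 5.1

Use a start state, a goal and a sink. Kernel 1 sends the first action to the goal and all other actions to the sink. Kernel 2 does the opposite. Give them weights $\frac12\pm\eta$ and $\frac12\mp\eta$, where $\eta=1/(8\sqrt T)$, and give any further kernels weight zero.

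The samplers do not depend on the sign. Each real transition contributes at most $16\eta^2$ to the relative entropy between the two cases, for a total of at most $1/4$. By Pinsker's inequality, each $\pi_t$ picks a suboptimal first action with probability at least $1/4$, on average over the sign. Such an action loses $2\gamma\eta$. Hence $\mathfrak R_T\ge\gamma\sqrt T/16$ for one of the two signs. ∎

### A.3 Proof of Theorem 5.2

Use $T$ as the security parameter and keep the tree of Theorem 5.1. Let $\ell=\lceil(\log T)^{4/5}\rceil$, and let $\mathbb F$ be the field of size $2^\ell$. Index the kernels by $\mathbb F^2$, so that $d=4^\ell=T^{o(1)}$. Draw a uniformly random polynomial $z$ over $\mathbb F$ of degree less than $\ell$, and let $\theta^*$ be uniform on its graph.

The polynomial is a seed of $n=\ell^2$ bits, and $n^{2/3}/\log T\to\infty$. Iterating the generator therefore stretches it to a lock $\Gamma(z)$ of polynomial length that circuits of size $\mathrm{poly}(T)$ cannot distinguish from uniform.

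Each leaf $u$ has a public key $\mathrm{pk}_u$ and a public program $O_u$. Behind $u$, kernel $i$ appends to the state a fresh encryption of $i$ under $\mathrm{pk}_u$. Once there are $\ell$ ciphertexts, the state moves to the goal if $O_u$ accepts them, and to the sink otherwise. The keys and programs are chosen as follows.

- At a uniformly random leaf $u^*$, the key is ordinary and $O_{u^*}=\mathrm{Obf}(f,\Gamma(z))$. The circuit $f$ decrypts the $\ell$ points, interpolates a polynomial through them, and applies $\Gamma$. If interpolation fails, it outputs zero.
- At every other leaf, the key is lossy. The program obfuscates an all-zero circuit of the same size, with a uniformly random lock.

There are at most $8AT$ leaves, so the samplers have size $\mathrm{poly}(T)$. Any $\ell$ distinct points on the graph determine $z$. Except with negligible probability over the instance, $u^*$ therefore leads to the goal with probability at least $1/3$, and every other leaf does so with negligible probability.

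Fix $t$ and consider the experiment from Theorem 5.1, stopped as soon as a real episode or the test run reaches $u^*$. Each of the following successive changes affects the stopping probability only negligibly.

1. Replace the real transitions behind the other leaves by encryptions of a fixed message. This uses lossiness. The experiment now depends on $z$ only through $\Gamma(z)$.
2. Replace $\Gamma(z)$ by a uniform lock. This uses the security of the generator.
3. Replace $f$ by the all-zero circuit. This uses the security of the obfuscation. The secret key is no longer needed.
4. Replace $\mathrm{pk}_{u^*}$ by a lossy key. This uses the indistinguishability of the two types of key.

After these changes, the public data and the simulated transitions are independent of $u^*$. The stopping probability is therefore at most $(T+1)A^{-j}\le1/4$.

In the original experiment, $\pi_t$ thus misses $u^*$ with probability at least $1/2$ for large $T$. Summing over $t$ gives expected regret $\Omega(T\gamma^{j+\ell+1})=T^{1-\kappa-o(1)}$, and some instance attains this average. ∎

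## B Standard Results

**Lemma B.1 (Least squares).** Let $(\varphi_k,y_k)_{k\le n}$ be independent copies of $(\varphi,y)$. Suppose that $\|\varphi\|_\infty\le R$, $|y|\le R$ and $\mathbb E[y|\varphi]=\langle\theta^*,\varphi\rangle$ for some $\theta^*\in\Theta$. With probability at least $1-\delta$, the following holds. If $\widehat\theta$ minimizes the mean squared error over $\Theta$ after every feature coordinate and target is perturbed by at most $R/n$, then
$$\mathbb E\langle\widehat\theta-\theta^*,\varphi\rangle^2=O\Big(\frac{B^2R^2\big(d\log(3n)+\log(1/\delta)\big)}{n}\Big).$$

*Proof.* For a fixed $\theta$, the excess squared loss has mean $\mu(\theta)=\mathbb E\langle\theta-\theta^*,\varphi\rangle^2$. Its magnitude is $O(B^2R^2)$ and its variance is $O(B^2R^2\mu(\theta))$. Apply Bernstein's inequality on a $(B/n)$-net of $\Theta$ in the $\ell_1$-norm, which needs at most $(3n)^d$ points. This bounds $\mu(\theta)$ by twice the empirical excess loss plus the stated rate.

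Passing from the net to all of $\Theta$ changes these quantities by $O(B^2R^2/n)$, and so does perturbing the data. The perturbed empirical excess loss of $\widehat\theta$ is at most zero, which proves the claim. An optimization error of order $B^2R^2/n$ is absorbed in the same way. ∎

**Lemma B.2 (Abbasi-Yadkori et al., 2011, Theorem 1).** Let $\varphi_t$ be predictable vectors and $\eta_t$ martingale differences with $|\eta_t|\le H$. Put $\Lambda_t=\mathrm{Id}+\sum_{k\le t}\varphi_k\varphi_k^\top$. With probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{k\le t}\varphi_k\eta_k\Big\|^2_{\Lambda_t^{-1}}\le H^2\big(\log\det\Lambda_t+2\log(1/\delta)\big).$$

**Lemma B.3 (Rio, 2009).** For $q\ge2$ and independent centered random variables $Y_k$,
$$\Big\|\sum_kY_k\Big\|_{L^q}^2\le(q-1)\sum_k\|Y_k\|_{L^q}^2.$$
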